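# Forced Exploration on Arbitrary Action Sets: Tight Regret Bounds for Most Linear Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic linear bandits, forced exploration has regret of order $\sqrt T$ on suitably curved action sets and of order $T^{2/3}$ in the worst case. We determine what lies between these rates, with no assumption on the shape of the action set. Problems are counted by volume, among the parameter vectors whose mean payoffs lie in $[-1,1]$. For every compact action set spanning $\mathbb R^d$, and for bounded or Gaussian noise, forced exploration from a G-optimal design has regret at most a universal constant times

$$R_\delta(T)=\max_{1\le k\le d}\ \min\Big\{(kd)^{1/3}T^{2/3},\ d\sqrt T\,\delta^{-1/(2k)}\Big\}$$

on all but a $\delta$-fraction of problems, at all horizons simultaneously. The exploration schedule depends only on $d$ and $\delta$. The bound is $O(d\sqrt T)$ for fixed $\delta$, and even for $\delta=\exp(-d^2/\sqrt T)$. For $d\ge2$, $T\ge d^2$, $\delta<1/4$ and Gaussian noise, we prove a matching lower bound, on a suitable action set, for all algorithms that learn only from draws from a fixed distribution.

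Under Gaussian noise, the variant that uses all observations has average regret $O(d\sqrt T)$. Under bounded noise, if the action set lies in $[-B,B]^d$ and carries an isotropic distribution, a self-tuning variant has average regret $O(B^2p\sqrt T\log^4(2dT))$ over the $p$-sparse problems with any given support, without knowing $p$.

## 1 INTRODUCTION

In a stochastic linear bandit problem a learner repeatedly picks an action $a$ from a set $\mathbb A\subset\mathbb R^d$ and observes a noisy payoff with mean $\theta^\top a$, where $\theta$ is unknown. The simplest strategy is forced exploration: play a random action at prescribed times, and otherwise play the action that looks best.

Abbasi-Yadkori, Antos and Szepesvári (2009) showed that this strategy has $O(\sqrt T)$ regret whenever an estimation error of size $\varepsilon$ costs $O(\varepsilon^2)$ in payoff. They verified this growth condition for smooth strictly convex sets and for polytopes, with constants that depend on the problem. They suspected that it holds much more widely, left its scope open, and noted that the uniform rate is $T^{2/3}$. They also asked how to tune the exploration rate when $\theta$ has unknown sparsity.

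Rusmevichientong and Tsitsiklis (2010) independently treated strongly convex sets, and Zhang et al. (2025) obtained the minimax rate on ellipsoids. Curvature also gives $\sqrt T$ rates under restricted feedback (Bubeck et al., 2018; Kirschner et al., 2020). Fully adaptive algorithms now achieve $O(d\sqrt T)$ for every $\theta$ on every compact set (Wang, 2026; Gopalan, 2027). To our knowledge, however, the $\sqrt T$ guarantees for forced exploration all require curvature or a gap. It has remained unclear whether the good behavior or the bad behavior is the typical one.

We show that the good behavior is typical on every action set, and we quantify this up to universal constants. With the original schedule of $d\sqrt t$ exploration steps, the regret is $O(d\sqrt T)$ on 99% of all problems. For $d^2\le T\ll d^4$, only an exponentially small fraction of problems fail. More generally, the best guarantee available on all but a $\delta$-fraction of problems is of order $R_\delta(T)$, and an optimal schedule is $R_\delta(t)$ itself (Theorems 2.2 and 2.7). The rates $d\sqrt T$ and $(dT)^{2/3}$ are the two ends of this formula. Section 2.3 treats the variant that also learns from exploitation steps, and Section 3 treats unknown sparsity.

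Measuring the set of hard problems follows the spirit of smoothed analysis and isolation lemmas (Spielman and Teng, 2004; Beier and Vöcking, 2006). For finitely many independent arms, Komiyama et al. (2024) obtained a $1/n$ rate for Bayesian simple regret. For general sets, Alexandrov's theorem on the second differentiability of convex functions implies the growth condition at almost every $\theta$. It gives no control of the constant, and hence no bound at a given horizon. Our main tool, Lemma 2.5, supplies that control with the right dependence on $d$.

## 2 THE PROBLEM AND THE ALGORITHM

Let $\mathbb A\subset\mathbb R^d$ be compact and span $\mathbb R^d$. At time $t$ the learner plays $A_t\in\mathbb A$ and receives $Y_t=\theta^\top A_t+Z_t$. Define

$$h(\theta)=\max_{a\in\mathbb A}\theta^\top a,\qquad \Delta_\theta(a)=h(\theta)-\theta^\top a,\qquad L_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(A_t),$$

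and let $a(\theta)$ be a measurable choice of maximizer. The admissible problems form the convex body

$$K=\{\theta:\ |\theta^\top a|\le1\text{ for all }a\in\mathbb A\}.$$

We write $\mu$ for the uniform probability measure on $K$. It does not depend on the choice of linear coordinates. Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is its unit ball, $G$ is a standard Gaussian vector, and $C$ is a universal constant that may change from line to line.

Table 1 shows the FEL algorithm of Abbasi-Yadkori et al. (2009). Its inputs are a distribution $P$ on $\mathbb A$ and a nondecreasing positive schedule $(f_t^*)$.

> Set $V:=0$, $y:=0$, $n:=0$.
> **for** $t=1,2,\dots$ **do**
> &emsp;**if** $n<f_t^*$ **then** {exploration}
> &emsp;&emsp;Play $A_t\sim P$ and observe $Y_t$.
> &emsp;&emsp;$V:=V+A_tA_t^\top$, $\ y:=y+Y_tA_t$, $\ n:=n+1$.
> &emsp;**else** {exploitation}
> &emsp;&emsp;Play $a(\hat\theta)$, where $\hat\theta=(2I+V)^{-1}y$. Discard the payoff.

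*Table 1: The FEL algorithm.*

We use the matrix Chernoff inequalities (Tropp, 2015, Theorem 5.1.1). If $V$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $r$, and $\mathbb EV=\nu I$, then

$$\mathbb P\big(\lambda_{\min}(V)\le\nu/2\big)\le d\,e^{-\nu/(8r)},\qquad \mathbb E\lambda_{\max}(V)\le2\nu+r\log d.\tag{1}$$

### 2.1 UPPER BOUND

**Assumption A1** Given the past and $A_t$, the noise $Z_t$ is either centered and bounded by $1$, or standard normal.

**Assumption A2** We have $|a|\le1$ for all $a\in\mathbb A$, and $\mathbb E_{A\sim P}[AA^\top]=I/d$.

Assumption A2 does not restrict the action set. By the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1), it holds after a linear change of coordinates when $P$ is a G-optimal design. Under A2, $h$ is convex and $1$-Lipschitz, and $\mathbb B\subset K\subset\sqrt d\,\mathbb B$.

**Theorem 2.1** *Assume A1 and A2, and run FEL with $f_t^*=d\sqrt t$. Then $\int L_T\,d\mu\le64\,d\sqrt T$ for all $T$. Moreover, for every $\delta\in(0,1)$ there is a set $K_\delta\subset K$ with $\mu(K_\delta)\ge1-\delta$ such that, for all $\theta\in K_\delta$ and all $T$,*

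$$L_T(\theta)\le C\min\Big\{\frac{d\sqrt T}{\delta},\ \ d\sqrt T+T^{3/4}\sqrt{\log(1/\delta)}\Big\}.$$

The best schedule for a given $\delta$ is the function $R_\delta$ defined in the abstract. In its definition $k$ is real, and for $\delta=0$ the second entry of the minimum is infinite.

**Theorem 2.2** *Assume A1 and A2, let $\delta\in[0,1)$, and run FEL with $f_t^*=R_\delta(t)$. There is a set $K_\delta\subset K$ with $\mu(K_\delta)\ge1-\delta$ such that*

$$L_T(\theta)\le816\,R_\delta(T)\qquad\text{for all }\theta\in K_\delta\text{ and all }T.$$

**Remark 2.3** The set $K_\delta$ depends only on $\mathbb A$ and $\delta$. We have $R_0(T)=(dT)^{2/3}$ and $R_\delta(T)\le d\sqrt{T/\delta}$. Splitting the maximum at $k=\log(1/\delta)$ gives

$$R_\delta(T)\le\sqrt e\,d\sqrt T+\big(d\log(1/\delta)\big)^{1/3}T^{2/3}.$$

The proofs have three steps. We reduce the loss to the effect of Gaussian smoothing on $h$, bound that effect at most points of $K$, and sum over time. For a Lipschitz function $u$, write $u_s(\theta)=\mathbb E\,u(\theta+sG)$, and put

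$$g_s=h_s-h\ge0.$$

Gaussian smoothing of $h$ is a standard device (Abernethy et al., 2014). The comparison with Gaussian noise in the next lemma is also used by Gopalan (2027).

**Lemma 2.4** *Let $\theta\in K$. An exploitation step preceded by $n$ exploration steps has expected regret at most $g_s(\theta)+22d^2/n$, where $s=4\sqrt{d/n}$.*

*Proof.* Let $a_*=a(\theta)$ and $D(x)=h(\theta+x)-h(\theta)-a_*^\top x$. This function is nonnegative, convex and $2$-Lipschitz. For $a=a(\theta+x)$, optimality of $a$ gives $\Delta_\theta(a)\le x^\top(a-a_*)$. Hence

$$\Delta_\theta\big(a(\theta+x)\big)\le2x^\top(a-a_*)-\Delta_\theta(a)\le D(2x).\tag{2}$$

Let $\mathcal E=\{V\succeq\frac n{2d}I\}$. By (1), $\mathbb P(\mathcal E^c)\le de^{-n/(8d)}\le3d^2/n$, so $\mathcal E^c$ contributes at most $6d^2/n$.

Condition on exploration actions for which $\mathcal E$ holds. They are drawn independently of the past, so A1 remains valid. With $M=2I+V$,

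$$\hat\theta-\theta=M^{-1}\sum_iA_iZ_i-2M^{-1}\theta.$$

The last term has norm at most $4d^{3/2}/n$, so it changes $D(2(\hat\theta-\theta))$ by at most $16d^2/n$.

A centered variable in $[-1,1]$ is dominated in convex order by a random sign, which is dominated by $N(0,2)$. We may therefore replace the $Z_i$ by independent $N(0,2)$ variables, starting with the last, without decreasing the expectation of a convex function. Twice the first term then becomes Gaussian with covariance $8M^{-1}VM^{-1}\preceq s^2I$. Enlarging the covariance to $s^2I$ gives the bound $\mathbb ED(sG)=g_s(\theta)$. ∎

**Lemma 2.5** *Let $h$ be any convex $1$-Lipschitz function on $\mathbb R^d$, and let $\mu$ be uniform on any convex body $K\supset\mathbb B$. For all $s,\lambda,x>0$:*

(i) $\int g_s\,d\mu\le ds^2/2$;

(ii) $\mu\big(\sup_{s>0}g_s/s^2>\lambda\big)\le d/(2\lambda)$;

(iii) $\mu(g_s\ge sx)\le(eds/x)^{x^2}$.

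Part (iii) is a quantitative counterpart of the fact that points with a $k$-dimensional subdifferential form a set of codimension $k$ (Anderson and Klee, 1952). The change of variables below is the one behind Steiner's formula. The proof of (ii) adapts Garsia's (1965) proof of Hopf's maximal ergodic theorem.

*Proof.* The function $h_s$ is smooth, convex and $1$-Lipschitz. Let $H=\nabla^2h_s$. Gaussian integration by parts gives

$$H(\theta)=s^{-1}\,\mathbb E\big[\nabla h(\theta+sG)\,G^\top\big],\qquad \partial_sg_s=s\operatorname{tr}H.\tag{3}$$

For $t>0$ the map $\theta\mapsto\theta+t\nabla h_s(\theta)$ is injective, and it sends $K$ into $K+t\mathbb B\subset(1+t)K$. Comparing volumes,

$$\int\det(I+tH)\,d\mu\le(1+t)^d.\tag{4}$$

(i) Use $\det(I+tH)\ge1+t\operatorname{tr}H$ in (4) and let $t\to0$. This gives $\int\operatorname{tr}H\,d\mu\le d$. Now integrate the second identity in (3).

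(ii) Fix $\tau>0$ and an integer $N$, and set

$$u=\max_{0\le j\le N}\big(h_{\tau\sqrt j}-\lambda j\tau^2\big).$$

This function is convex and $1$-Lipschitz, so $u_\tau\ge u$. At a point of $E=\{u>h\}$ the maximum is attained at some $j\ge1$, and there

$$u=\big(h_{\tau\sqrt{j-1}}-\lambda(j-1)\tau^2\big)_\tau-\lambda\tau^2\le u_\tau-\lambda\tau^2.$$

Thus $\lambda\tau^2\mathbf 1_E\le u_\tau-u$. Part (i), applied to $u$, gives $\mu(E)\le d/(2\lambda)$. Let $N\to\infty$, and then let $\tau\to0$ through powers of $1/2$. The grids $\{\tau\sqrt j\}$ increase to a dense set and $g_s$ is continuous in $s$, which proves (ii).

(iii) The map $s\mapsto g_s(\theta)$ is convex and vanishes at $0$, so $g_s\le s\,\partial_sg_s=s^2\operatorname{tr}H$. On $\{g_s\ge sx\}$ we therefore have $\operatorname{tr}H\ge x/s$.

The coordinates of $G$ are orthonormal in $L^2$. Bessel's inequality and (3) show that the eigenvalues $\eta_i\ge0$ of $H$ satisfy $\sum_i\eta_i^2\le s^{-2}$. So a large trace must be spread over many directions.

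To use this, note that $\phi(\eta)=\int_0^t(1+v\eta)^{-1}dv$ is convex and decreasing, and that $\eta\phi(\eta)=\log(1+t\eta)$. Jensen's inequality with weights $\eta_i/\operatorname{tr}H$ gives, on $\{g_s\ge sx\}$,

$$\log\det(I+tH)=\sum_i\eta_i\phi(\eta_i)\ge\operatorname{tr}H\cdot\phi\Big(\frac{\sum_i\eta_i^2}{\operatorname{tr}H}\Big)\ge\frac xs\,\phi\Big(\frac1{sx}\Big)=x^2\log\Big(1+\frac t{sx}\Big).$$

By (4) and Markov's inequality, $\mu(g_s\ge sx)\le e^{td}\,(t/(sx))^{-x^2}$. Take $t=x^2/d$. ∎

Next we choose one good set for all scales. Define

$$\varepsilon_\delta(s)=\max_{1\le k\le d}\min\big\{s\sqrt k,\ ds^2\delta^{-1/k}\big\}.$$

This function is increasing, and $\varepsilon_\delta(2s)\le4\varepsilon_\delta(s)$.

**Lemma 2.6** *For $\delta\in[0,1)$ there is a set $K_\delta\subset K$ with $\mu(K_\delta)\ge1-\delta$ on which $g_s\le\min\{ds^2/\delta,\ 24\,\varepsilon_\delta(s)\}$ for all $s>0$.*

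*Proof.* We always have $g_s\le s\sqrt d$, which settles $\delta=0$. Let $\delta>0$. By Lemma 2.5(ii), outside a set of measure $\delta/2$ we have $g_s\le ds^2/\delta$ for all $s$. For $s\le\delta/d$ this bound is at most $\varepsilon_\delta(s)$, by taking $k=1$.

For $j\ge1$ put $s_j=2^j\delta/d$, and let $k_j\ge1$ be the solution of $\sqrt k=ds_j\delta^{-1/k}$. Then

$$\varepsilon_\delta(s_j)\ge s_j\sqrt{\min(k_j,d)},\qquad k_j\ge(ds_j)^2=4^j\delta^2.$$

If $k_j\ge d$, then $g_{s_j}\le\varepsilon_\delta(s_j)$ everywhere. Otherwise, Lemma 2.5(iii) with $x=6\sqrt{k_j}$ gives

$$\mu\big(g_{s_j}>6\varepsilon_\delta(s_j)\big)\le\Big(\frac e6\,\delta^{1/k_j}\Big)^{36k_j}\le2^{-k_j}\delta^3\le\frac{\delta^3}{k_j}\le4^{-j}\delta.$$

Removing these sets costs a further $\delta/3$ at most. Since $g_s$ is nondecreasing in $s$, for $s\in[s_j/2,s_j]$ we get $g_s\le6\varepsilon_\delta(s_j)\le24\varepsilon_\delta(s)$. ∎

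*Proof of Theorem 2.2.* For $t\le d^2$ we have $R_\delta(t)\ge t$, so these steps all explore. Consider an exploitation step $t>d^2$, and write $R=R_\delta(t)$. Then $n\ge R\ge d\sqrt t$, and so $d^2/n\le R/t$.

For each $k$, either $R\ge(kd)^{1/3}t^{2/3}$ or $R\ge d\sqrt t\,\delta^{-1/(2k)}$. In the first case $\sqrt{kd/n}\le R/t$, and in the second $d^2\delta^{-1/k}/n\le R/t$. Hence $\varepsilon_\delta(\sqrt{d/n})\le R/t$.

By Lemmas 2.4 and 2.6, the step costs at most $(24\cdot16+22)R/t=406R/t$ on $K_\delta$. Since $R_\delta(t)/\sqrt t$ is nondecreasing, these costs sum to at most $812R_\delta(T)$. Exploration costs at most $2(R_\delta(T)+1)\le4R_\delta(T)$. ∎

*Proof of Theorem 2.1.* Exploration costs at most $4d\sqrt T$, and an exploitation step has $n\ge d\sqrt t$. By Lemmas 2.4 and 2.5(i), its average cost is at most $30d/\sqrt t$. Summing gives the first claim.

On $K_\delta$, the first bound of Lemma 2.6 shows that the step costs at most $38d/(\delta\sqrt t)$. Splitting at $k=\log(1/\delta)$ gives $\varepsilon_\delta(s)\le eds^2+s\sqrt{\log(1/\delta)}$. So the second bound shows that the step costs at most $C(d/\sqrt t+t^{-1/4}\sqrt{\log(1/\delta)})$. Sum over $t$. ∎

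The same argument applies locally. If $\mu$ is uniform on a ball of radius $\rho\le1$ inside $K$, then (4) holds with $(1+t/\rho)^d$ on the right. The schedule $d\sqrt{t/\rho}$ then has average regret $O(d\sqrt{T/\rho})$ on that ball, wherever the ball lies.

### 2.2 LOWER BOUNDS FROM THREE ACTION SETS

Following Bubeck et al. (2018), call an algorithm *starved* if it first fixes a distribution $P$ on $\mathbb A$ and then, at each step, does one of two things. Either it plays a fresh draw from $P$ and observes the payoff, or it plays any action and observes nothing. It may know $T$ and $\delta$, randomize, and decide adaptively when to explore. FEL is starved.

**Theorem 2.7** *Let $d\ge2$, $T\ge d^2$ and $0\le\delta<1/4$, and let the noise be standard normal. There is a compact spanning set $\mathbb A\subset\mathbb R^d$ on which every starved algorithm satisfies*

$$\mu\big(L_T>10^{-12}R_\delta(T)\big)>\delta.$$

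The constant has not been optimized. Let $k_*$ attain the maximum that defines $R_\delta(T)$, and put

$$R=10^{-3}R_\delta(T),\qquad \lambda=\frac R{d\sqrt T},\qquad w=\frac{R^3}{dT^2}.$$

Then

$$w\le10^{-9}k_*,\qquad\lambda\le10^{-3}\delta^{-1/(2k_*)},\qquad R\le10^{-3}T.\tag{5}$$

We treat three cases, each with its own action set.

#### 2.2.1 The ball: $\lambda<10^5$

This case adapts the usual Assouad argument (Lattimore and Szepesvári, 2020, Chapter 24; Zhang et al., 2025). It holds for all algorithms, starved or not.

Let $\mathbb A=K=\mathbb B$ and $\eta^2=1/(8\sqrt T)$. Fix $\rho\in[1/2,1]$ and an orthonormal basis. For $\sigma\in\{\pm1\}^{d-1}$, let $\theta_\sigma=\rho\,(\eta\sigma,\sqrt{1-(d-1)\eta^2})$. Since $\Delta_\theta(a)\ge\frac\rho2|a-\theta/\rho|^2$ when $|\theta|=\rho$,

$$L_T(\theta_\sigma)\ge\frac14\sum_{i<d}\mathbb E_\sigma U_i^\sigma,\qquad U_i^\sigma=\sum_t(A_{t,i}-\eta\sigma_i)^2.$$

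Let $\sigma'$ be $\sigma$ with coordinate $i$ flipped. Then $U_i^\sigma+U_i^{\sigma'}\ge2T\eta^2$ on every history.

Suppose $\mathbb E_\sigma U_i^\sigma\le T\eta^2/8$. The Kullback–Leibler divergence between the two laws of the history is then at most $2\eta^2\,\mathbb E_\sigma\sum_tA_{t,i}^2\le4.5\,T\eta^4<1/2$. The inequalities of Markov and Pinsker give $\mathbb P_{\sigma'}(U_i^{\sigma'}\ge T\eta^2)\ge3/8$.

Therefore $\mathbb E_\sigma U_i^\sigma>T\eta^2/8$ for at least half of the pairs $(\sigma,i)$. For at least a third of the vectors $\sigma$, it holds in at least a quarter of the coordinates. These $\sigma$ have $L_T(\theta_\sigma)\ge d\sqrt T/2048$.

Now average over the basis and over $\rho$, using $\mu(|\theta|\ge1/2)\ge3/4$. We get $\mu(L_T\ge d\sqrt T/2048)\ge1/4$. In this case $R_\delta(T)<10^8d\sqrt T$, so the theorem follows.

#### 2.2.2 A polytope: $\lambda\ge10^5$ and $w\ge10^{-7}$

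Call $\theta$ *bad* if $L_T(\theta)>R$. In this case and the next we show that the bad set has measure greater than $\delta$.

Let $\bar a=\mathbb E_PA$ and $\Sigma=\mathbb E_P[AA^\top]$, and let $N$ be the number of exploration steps. The regret is at least $\mathbb E_\theta N\cdot\Delta_\theta(\bar a)$. So if $\theta$ is not bad, $h(\theta)\ge1/2$ and $\theta^\top\bar a\le1/4$, then $\mathbb E_\theta N\le4R$. For such $\theta$ and every $\theta'$, the chain rule gives

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le2R\,(\theta-\theta')^\top\Sigma\,(\theta-\theta').\tag{6}$$

Put $k=\lceil7200w\rceil$ and $\varepsilon=5R/T$. By (5), $\varepsilon<1/12$ and $k\le2\cdot10^7w\le k_*/50$.

Let $\mathbb A$ consist of the vectors with exactly $k$ nonzero entries, each equal to $\pm1/k$. Write $x_1\ge\dots\ge x_d$ for the magnitudes of the coordinates of $\theta$, and set $x_{d+1}=0$. Then

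$$h(\theta)=\frac1k\sum_{i\le k}x_i=\sum_{i\le d}\min(i/k,1)\,(x_i-x_{i+1}).$$

Hence $K\supset[-1,1]^d$. Changing variables to the spacings $x_i-x_{i+1}$ gives $\operatorname{vol}K=2^dk^k/k!\le2^de^k$.

Since $\operatorname{tr}\Sigma=1/k$, the set $\mathcal I=\{j:\Sigma_{jj}\le2/(kd)\}$ has at least $d/2$ elements. Let $\mathcal H$ be the set of $\theta$ of the following form:

- Exactly $2k$ coordinates have magnitude above $1-3\varepsilon$, and they all lie in $\mathcal I$. Pair them consecutively by index.
- In each pair, one magnitude is *high*, in $(1-\varepsilon,1]$, and the other is *low*, in $(1-3\varepsilon,1-2\varepsilon]$.

Then

$$\mu(\mathcal H)\ge e^{-k}\,2^k\binom{|\mathcal I|}{2k}\varepsilon^{2k}(1-3\varepsilon)^d.$$

Swapping the two magnitudes in a pair, with signs kept in place, preserves $\mathcal H$ and preserves volume. So does $\theta\mapsto-\theta$. These maps partition $\mathcal H$ into orbits of size $2^{k+1}$. We claim that every orbit contains a bad point.

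Suppose an orbit has none. Choose a point in it with $\theta^\top\bar a\le0$, and consider the $2^k$ points obtained from it by swaps. As $\|\bar a\|_1\le1$, they all satisfy $\theta^\top\bar a\le3\varepsilon\le1/4$. If two of them differ by one swap, (6) bounds their divergence by $144R\varepsilon^2/(kd)=3600w/k\le1/2$. Their total variation distance is therefore at most $1/2$.

For an action $a$ and a pair $i$, define

$$e_i^\theta(a)=\mathbf 1\{a\text{ omits the high coordinate}\}+\mathbf 1\{a\text{ uses the low coordinate}\}.$$

Each omitted high coordinate costs at least $\varepsilon/k$. The number of low coordinates used is at most the number of high ones omitted. Thus $\Delta_\theta(a)\ge\frac\varepsilon{2k}\sum_ie_i^\theta(a)$.

If $\theta'$ is $\theta$ with pair $i$ swapped, then $e_i^\theta+e_i^{\theta'}=2$. Consequently

$$\mathbb E_\theta\sum_te_i^\theta(A_t)+\mathbb E_{\theta'}\sum_te_i^{\theta'}(A_t)\ge T.$$

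The average regret over the $2^k$ points is then at least $\varepsilon T/4>R$. This contradiction proves the claim.

Finally, $d\varepsilon=5w/\lambda^2$. This gives $(1-3\varepsilon)^d\ge e^{-6d\varepsilon}\ge e^{-k}$ and $d\varepsilon/(4k)\ge1/(2\cdot10^7\lambda^2)$. The bad set therefore has measure at least

$$\frac{\mu(\mathcal H)}{2^{k+1}}\ge\frac12e^{-2k}\Big(\frac{d\varepsilon}{4k}\Big)^{2k}\ge\lambda^{-8k}>\lambda^{-2k_*}\ge\delta.$$

#### 2.2.3 A rounded cross-polytope: $\lambda\ge10^5$ and $w<10^{-7}$

Put $q=1600d\lambda^2$ and $s^2=d/(32R)$. Then $Tqs^2=50R$ and $(qs)^2=80000w<1/16$.

Let $\mathbb A$ consist of the vectors with at most two nonzero entries and with $\ell_{q/(q-1)}$ norm at most $1$. Then $h(\theta)=(x_1^q+x_2^q)^{1/q}$, and $(1-1/q)[-1,1]^d\subset K\subset[-1,1]^d$. Let $\mathcal H$ be the set on which

$$1-\frac1{2d}\le x_2\le1-\frac1{4d},\qquad\frac1{2q}\le x_1-x_2\le\frac1q.$$

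Its measure is at least $d(d-1)\cdot\frac1{2q}\cdot\frac1{4d}\cdot\frac12\ge\frac d{32q}$.

For $\theta\in\mathcal H$, obtain $\theta^\pm$ by changing the largest magnitude by $\pm s$. That coordinate remains the largest. So the maps $\theta\mapsto\theta^\pm$ are injective and volume preserving, and they take values in $K$.

Between $\theta^-$ and $\theta^+$, the ratio $\gamma=(x_1/x_2)^q$ lies in $[1,e^{5/3}]$, and

$$\frac{\partial^2h}{\partial x_1^2}=(q-1)\,\frac h{x_1^2}\,\frac\gamma{(1+\gamma)^2}\ge\frac q{10}.$$

Hence every action $a$ satisfies

$$\Delta_{\theta^+}(a)+\Delta_{\theta^-}(a)\ge h(\theta^+)+h(\theta^-)-2h(\theta)\ge qs^2/10.$$

We have $\operatorname{tr}\Sigma\le1$. By symmetry, on at least a quarter of $\mathcal H$ we have both $\theta^\top\bar a\le0$ and $\Sigma_{jj}\le2/d$, where $j$ indexes the largest coordinate. Take such a $\theta$, and suppose that $\theta^+$ is not bad. Then (6) gives $\mathrm{KL}(\mathbb P_{\theta^+},\mathbb P_{\theta^-})\le16Rs^2/d=1/2$, and so

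$$L_T(\theta^+)+L_T(\theta^-)\ge Tqs^2/20>2R.$$

Thus one of $\theta^\pm$ is bad. The bad set has measure at least $\mu(\mathcal H)/8\ge1/(409600\lambda^2)$, which exceeds $\delta$ by (5). This completes the proof of Theorem 2.7. ∎

### 2.3 USING ALL OBSERVATIONS

In practice one does not discard the exploitation payoffs. Abbasi-Yadkori et al. (2009) tested this variant, FEL-U, but did not analyze it. It follows the same schedule and exploits with $\tilde\theta=(2I+\tilde V)^{-1}\tilde y$, where $\tilde V$ and $\tilde y$ sum over all past steps. Its design depends on the noise, so Lemma 2.4 does not apply. It is not starved, so Theorem 2.7 does not apply either.

**Theorem 2.8** *Assume A2 and standard normal noise. With $f_t^*=d\sqrt t$, the regret $\tilde L_T$ of FEL-U satisfies $\int\tilde L_T\,d\mu\le100\,d\sqrt T$. For each $T$ and $\delta\in(0,1)$,*

$$\mu\Big(\tilde L_T>C\big(d\sqrt T+T^{3/4}\sqrt{\log(2/\delta)}\big)\Big)\le\delta.$$

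*Proof.* Fix an exploitation step $t$, and define $\hat\theta$ and $\mathcal E$ from the exploration data as in Lemma 2.4. These data have the same law as under FEL. Put $v=(a(\tilde\theta)-a(\hat\theta))\mathbf 1_{\mathcal E}$, a function of the history with $|v|\le2$. On $\mathcal E$, optimality of $a(\tilde\theta)$ gives

$$\Delta_\theta(a(\tilde\theta))-\Delta_\theta(a(\hat\theta))\le v^\top(\tilde\theta-\theta).$$

Let $e_t(\theta)=\mathbb E_\theta[v^\top(\tilde\theta-\theta)]$, with $e_t=0$ at exploration steps. Since $2\,\mathbb P(\mathcal E^c)\le6d/\sqrt t$,

$$\tilde L_T\le L_T+12d\sqrt T+\sum_{t\le T}e_t.\tag{7}$$

The density of the history with respect to its law under $\theta=0$ is $p_\theta=\exp(\theta^\top\tilde y-\frac12\theta^\top\tilde V\theta)$. For $\eta>0$, let $u=\eta(2I+\tilde V)^{-1}v$, and let $\sigma^2=2/\sqrt t$. On $\mathcal E$ we have $\tilde V\succeq I/\sigma^2$. Hence $|u|\le2\eta\sigma^2$ and $u^\top\tilde Vu\le4\eta^2\sigma^2$. It follows that

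$$\log\frac{p_{\theta+u}}{p_\theta}=\eta\,v^\top(\tilde\theta-\theta)+2u^\top\theta-\tfrac12u^\top\tilde Vu\ \ge\ \eta\,v^\top(\tilde\theta-\theta)-4\eta\sigma^2\sqrt d-2\eta^2\sigma^2.$$

The shift $u$ depends on the history but not on $\theta$, and $K+u\subset(1+2\eta\sigma^2)K$. Therefore

$$\int_K\mathbb E_\theta\frac{p_{\theta+u}}{p_\theta}\,d\theta=\mathbb E_0\int_{K+u}p_\theta\,d\theta\le(1+2\eta\sigma^2)^d\operatorname{vol}K.$$

With Jensen's inequality, this gives $\int e^{\eta e_t}d\mu\le\exp\big((12\eta d+4\eta^2)/\sqrt t\big)$.

Let $W=\sum_{t\le T}t^{-1/4}\le\frac43T^{3/4}$. Hölder's inequality with exponents $Wt^{1/4}$ yields

$$\int\exp\Big(\eta\sum_{t\le T}e_t\Big)d\mu\le\exp\big(24\eta d\sqrt T+4\eta^2W^2\big).$$

So $\sum_te_t$ has mean at most $24d\sqrt T$. It exceeds $24d\sqrt T+4W\sqrt{\log(2/\delta)}$ on a set of measure at most $\delta/2$. Combine this with (7) and Theorem 2.1. ∎

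## 3 EXPLOITING SPARSITY

Abbasi-Yadkori et al. (2009) sketched an $O(p\sqrt T)$ bound for $p$-sparse parameters, assuming the growth condition, Gaussian-like exploration and known $p$. Without a growth or minimum-signal condition, the best dimension-free worst-case rate is $T^{2/3}$, even when exploration is well conditioned (Hao et al., 2020). We recover $p\sqrt T$ on average, up to logarithms, without the growth condition and without knowing $p$. The following assumption replaces A1 and A2.

**Assumption A3** We have $\mathbb A\subset[-B,B]^d$ and $\mathbb E_P[AA^\top]=I$. Given the past and $A_t$, the noise is centered and bounded by $1$.

For a set $S$ of $p\ge1$ coordinates, let $\mu_S$ be uniform on $K_S=K\cap\mathbb R^S$.

The algorithm runs in epochs of $m^2$ steps, for $m=1,2,4,\dots$. In each epoch it doubles a guess $q$ for the sparsity until the estimate passes a test. Let $\Lambda=C_0\log(2dm)$, where $C_0$ is a large universal constant. Put $b_j=3\cdot2^{-j}$, let $J$ be the least integer with $b_J^2\le1/(2m)$, and put $w_j=1/(8Jmb_j^2)$.

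> **for** $q=1,2,4,\dots$, up to the first value with $q\ge d$, **do**
>
> 1. Play $n_q=\lceil8192B^2\Lambda^2qm\rceil$ fresh draws from $P$, and form $\bar\theta_q=n_q^{-1}\sum_iY_iA_i$.
> 2. Obtain $\hat\theta_q$ by zeroing the entries of $\bar\theta_q$ of magnitude at most $\tau_q=2B\sqrt{\Lambda/n_q}$.
> 3. Reject if $\|\hat\theta_q\|_0>q$ or $\max_{a\in\mathbb A}|\hat\theta_q^\top a|>2$.
> 4. For $j=1,\dots,J$, draw $\lceil\Lambda/w_j\rceil$ fresh actions and play each $\lceil\Lambda/b_j^2\rceil$ times. Flag $a$ if its average payoff differs from $\hat\theta_q^\top a$ by more than $b_j/2$. Reject if the flagged fraction is at least $w_j/2$.
> 5. If $\hat\theta_q$ was not rejected, leave the loop.
>
> Play $a(\hat\theta_q)$ for the rest of the epoch.

*Table 2: One epoch of self-tuning FEL. The epoch ends after $m^2$ steps in any case.*

The thresholded estimator is similar to that of Jang et al. (2022). Step 4 uses Levin's multiscale sampling strategy (see Goldreich, 2014).

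**Theorem 3.1** *Under A3, the algorithm of Table 2 satisfies, for every set $S$ of $p\ge1$ coordinates and every $T$,*

$$\int L_T\,d\mu_S\le CB^2p\sqrt T\log^4(2dT).$$

*Moreover, if $\theta\in K_S$ satisfies the growth condition $\Delta_\theta(a(\theta'))\le c|\theta'-\theta|^2$ for all $\theta'$, then*

$$L_T(\theta)\le C\big(B^2p\log^4(2dT)+c\big)\sqrt T.$$

The algorithm knows none of $S$, $p$, $c$ and $T$. The proof is in Appendix A.

## A PROOF OF THEOREM 3.1

The epochs begun by time $T$ satisfy $\sum m\le4\sqrt T$. It therefore suffices to bound the regret of one epoch by $CB^2\Lambda^4pm$ on average, and by $C(B^2\Lambda^4p+c)m$ under the growth condition. Note that $B\ge1$.

If $m<B^2p$, the trivial bound $2m^2$ is enough, so assume $m\ge B^2p$. If the epoch ends during the loop, we complete the loop for the analysis with noiseless observations.

### A.1 The test and the exploration cost

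Write $v_q=\hat\theta_q-\theta$. We claim that, with probability at least $1-m^{-2}$, the following hold for every $q$ that is reached.

(a) $\|\bar\theta_q-\theta\|_\infty\le\tau_q$.

(b) Step 4, if reached, rejects when $|v_q|^2>1/m$, and does not reject when $|v_q|^2\le1/(512Jm)$.

The terms $Y_iA_i$ have conditional mean $\theta$ and entries in $[-2B,2B]$. By the Azuma–Hoeffding inequality, (a) fails with probability at most $2de^{-\Lambda/2}$. Likewise, each average payoff in Step 4 is within $b_j/4$ of its mean, except with probability $2e^{-\Lambda/32}$. Suppose that all these averages are accurate.

For (b), condition on $\hat\theta_q$, and let $\psi=|v_q^\top A|$ with $A\sim P$. Step 3 ensures $\psi\le3$, so

$$|v_q|^2=\mathbb E\psi^2\le b_J^2+\sum_{j=1}^J4b_j^2\,\mathbb P(\psi>b_j).$$

If $|v_q|^2>1/m$, then $\mathbb P(\psi>b_j)>w_j$ for some $j$, and every action with $\psi>b_j$ is flagged at level $j$. If $|v_q|^2\le1/(512Jm)$, then Markov's inequality gives $\mathbb P(\psi>b_j/4)\le w_j/4$ for all $j$, and only actions with $\psi>b_j/4$ are flagged. In both cases, Chernoff's bound shows that a level gives the wrong decision with probability at most $e^{-\Lambda/12}$.

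Step 4 uses at most $32\Lambda^2J^2m$ steps. A union bound proves the claim when $C_0$ is large, and we may also assume $J\le\Lambda$. The exceptional event contributes at most $2$ to the regret of the epoch. We work outside it from now on.

By (a), $\hat\theta_q$ is supported in $S$, and $|v_q|^2\le4p\tau_q^2\le p/(512\Lambda qm)$. For $q\ge p$ this gives $|\hat\theta_q^\top a|\le1+B\sqrt{p/m}\le2$, and by (b) the estimate is accepted. The loop therefore ends with $q<2p$, after at most $CB^2\Lambda^4pm$ steps.

The accepted estimate has $|v_q|^2\le1/m$. Under the growth condition, each of the at most $m^2$ remaining steps costs at most $c/m$. This proves the second claim of the theorem.

### A.2 The average exploitation cost

It remains to show that an exploitation step costs at most $CB^2p/m$ on average over $\mu_S$. We first note that

$$\mu_S(|\theta_j|\le x)\le Bpx\qquad(j\in S,\ x>0).\tag{8}$$

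Indeed, $K_S$ is symmetric and convex, so by Brunn's theorem the density of $\theta_j$ is largest at $0$. Also, $K_S$ contains the two cones over its central section with apexes at distance $1/B$ along the $j$th axis. Hence that density is at most $Bp/2$.

*Acceptance with $q<p/2$.* The loss is at most $2B\|v_q\|_1\le2B\sqrt{p/m}$. More than $p/2$ coordinates in $S$ are estimated by zero, and their squares sum to at most $1/m$. So at least $p/4$ coordinates in $S$ have $|\theta_j|\le2/\sqrt{pm}$. By (8) and Markov's inequality, such $\theta$ have measure at most $8B\sqrt{p/m}$. This case contributes at most $16B^2p/m$.

*Acceptance with $q\ge p/2$.* Let $x_q$ be the restriction of $\bar\theta_q-\theta$ to $S$. Thresholding changes a coordinate in $S$ by at most $\tau_q$, and only when $|\theta_j|\le2\tau_q$. The function $D$ of (2) is $2B$-Lipschitz in the $\ell_1$ norm. So the loss is at most

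$$D(2x_q)+4B\tau_q\,\#\{j\in S:|\theta_j|\le2\tau_q\}.\tag{9}$$

By (8), the second term averages to at most $8B^2p^2\tau_q^2\le B^2p^2/(qm)$.

We bound the expectation of the nonnegative first term given that $q$ is reached, without restricting to the good event. Symmetrize and use $|Y_i|\le2$. This shows that, given the past, $Y_iA_{i,S}-\theta$ is dominated in convex order by $4\sqrt2\,\xi_iA'_{i,S}$. Here $\xi_i\sim N(0,1)$ and $A_i'\sim P$ are independent.

Replace the terms of $x_q$ in this way, starting with the last, and condition on the $A_i'$. We obtain

$$\mathbb E D(2x_q)\le\mathbb E\,g^S_s(\theta),\qquad s^2=\frac{128}{n_q^2}\,\lambda_{\max}\Big(\sum_iA'_{i,S}A_{i,S}'^{\top}\Big),$$

where $g^S_s$ is defined from the restriction of $h$ to $\mathbb R^S$. By (1), $\mathbb Es^2\le C/n_q$.

The restriction of $h$ is $B\sqrt p$-Lipschitz, and $K_S$ contains the centered ball of radius $1/(B\sqrt p)$. After rescaling, Lemma 2.5(i) gives $\int g_s^S\,d\mu_S\le B^2p^2s^2/2$. Thus (9) contributes at most $CB^2p^2/(qm)$ on average. Summing over the powers of two $q\ge p/2$ gives $CB^2p/m$, which completes the proof. ∎
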